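# The Law of Large Numbers and its converse for Wasserstein type costs between paired samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the empirical Wasserstein cost between the two marginals of an i.i.d. sample of pairs is strongly consistent. For every continuous nonnegative cost and every joint law, either it converges almost surely to the true cost, which is then finite, or it is almost surely unbounded. One series, built on the cheapest cycle through a single pair, decides between the two cases. No moment is assumed. Independent samples are the least favourable ones, and this yields the exact condition on the marginals. On the line it is a condition on extreme quantiles, with a companion for the weak law. For $W_p$ the criterion is a first moment condition involving the sample Fermat distance. For instance, $W_2$ between a Cauchy sample and its copy perturbed by independent noise is strongly consistent if and only if the noise has a moment of order $3/2$.

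*Keywords:* Laws of large numbers - Wasserstein costs - Dependent samples - Heavy tails - Fermat distance.

*MSC Classification:* 60F15, 62G20, 62G30, 49Q22.

**Contents.** 1 Introduction. 2 Notation and assumptions. 3 Statement of the results. 4 Conclusion. 5 Proofs. 6 Appendix.

## 1 Introduction

### 1.1 Motivation

Two experiments run on common inputs produce i.i.d. pairs $(X_i,Y_i)$ with marginals $F$, $G$ and some joint law $\Pi$. For real outputs, Berthet, Fort and Klein [5] estimate the Wasserstein cost $W_c(F,G)$ by sorting each sample,
$$W_c(\mathbb F_n,\mathbb G_n)=\frac1n\sum_{i=1}^n c(X_{(i)},Y_{(i)}).\tag{1}$$
Before their central limit theorem they prove strong consistency, under an envelope condition
$$0\le c(x,y)\le V(x)+V(y),\qquad \mathbb EV(X)+\mathbb EV(Y)<\infty.\tag{2}$$
For the unsorted mean $\frac1n\sum c(X_i,Y_i)$, Kolmogorov's theorem gives a complete answer. It converges if $\mathbb Ec(X,Y)<\infty$ and is almost surely unbounded otherwise. We ask: *what does Kolmogorov's theorem become after sorting?*

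The question arises because [5] allows at once arbitrary joint laws, over-exponential costs and translation models. If $c(x,y)=\rho(|x-y|)$ and $G$ is a translate of $F$, then $W_c(F,G)$ is finite whatever the tails, while (2) may fail. We shall see that (1) can be consistent although $\mathbb Ec(X,Y)=\infty$, and that this depends on $\Pi$.

The results we know of are proved under integrability conditions on the marginals. This is so for the limit theorems in [4, 5] and those surveyed in [2], and for the almost sure rates in [8]. It is also so for the one-sample bounds for fast growing costs in [13]. The closest general work is that of Staudt and Hundrieser [18], who obtain rates for independent samples on Polish spaces under an envelope with more than one moment. Optimal plans can be estimated without moments [17], but this does not control their cost. Kingman's subadditive theorem requires an integrable process.

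We know of an exact criterion only when $c$ is a distance. The estimator is then the norm of an i.i.d. mean, and the strong law in Banach spaces [14, Chapter 7] gives the condition $\mathbb Ec(X,Y)<\infty$. In that case optimal matching brings no gain. We give the exact criterion for all continuous nonnegative costs.

### 1.2 Setting

Our main theorem does not use the order of the line. Let $\mathcal X,\mathcal Y$ be Polish spaces and let $c:\mathcal X\times\mathcal Y\to[0,\infty)$ be continuous. For finite measures $\mu,\nu$ of equal mass, $W_c(\mu,\nu)$ is the infimum of $\int c\,d\pi$ over their couplings $\pi$. It is homogeneous and subadditive in $(\mu,\nu)$.

Let $Z=(X,Y)$ and $Z_i=(X_i,Y_i)$, $i\ge1$, be i.i.d. with law $\Pi$ and marginal laws $F$, $G$. Let $\mathbb F_n,\mathbb G_n$ be the empirical marginals of $Z_1,\dots,Z_n$. On the line we identify a law with its distribution function.

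**Definition 1.** The *strong law* holds for $\Pi$ if $W_c(F,G)<\infty$ and $W_c(\mathbb F_n,\mathbb G_n)\to W_c(F,G)$ almost surely. The *weak law* is the same statement with convergence in probability.

We use the following standard facts, see [15, 20].

* The cost $W_c(\mathbb F_n,\mathbb G_n)$ is attained by a permutation.
* $W_c$ is lower semicontinuous for weak convergence. Hence
$$\liminf_n W_c(\mathbb F_n,\mathbb G_n)\ge W_c(F,G)\quad a.s.\tag{3}$$
* On compact spaces $W_c$ is weakly continuous. Moreover $W_c(\mu,\nu)=\int\varphi\,d\mu+\int\psi\,d\nu$ for some continuous $\varphi,\psi$ with $\varphi(x)+\psi(y)\le c(x,y)$ everywhere.
* If $c$ is the $p$-th power of a distance, $p\ge1$, then $W_c^{1/p}$ satisfies the triangle inequality.

### 1.3 Overview of the paper

**Organization.** Section 2 introduces the conditions, Section 3 contains the results and examples, and Section 4 lists what remains open. The proofs occupy Section 5, except for two lemmas deferred to Section 6.

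**About the assumptions.** Condition $(L)$ involves the joint law and is equivalent to the strong law. Condition $(T)$ involves only $(F,G,c)$ and is equivalent to the strong law for all joint laws. Condition $(C)$ describes the good costs of [5], and serves only to rewrite $(T)$ with quantiles and to treat the weak law.

**Method.** Each expensive pair is given its own pool of fresh observations, through which it can be rerouted cheaply. A pool may contain further expensive pairs, which need pools in turn. Under $(L)$ this branching process is subcritical, so it ends at an integrable stopping time where the whole sample has a cheap assignment. Renewal, duality and time reversal then give the strong law with the right limit. The converse is a second moment argument.

## 2 Notation and assumptions

### 2.1 Notation

For a finite set $I$ of indices put
$$M(I)=\min_{\sigma}\sum_{i\in I}c(X_i,Y_{\sigma(i)}),\qquad M_n=M(\{1,\dots,n\})=nW_c(\mathbb F_n,\mathbb G_n),$$
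where $\sigma$ runs over the permutations of $I$, and $M_0=0$. For disjoint sets, $M(I\cup J)\le M(I)+M(J)$. Stopping times refer to $\mathcal F_n=\sigma(Z_1,\dots,Z_n)$. We write $\varphi\oplus\psi$ for $\varphi(x)+\psi(y)$, and $\asymp$ for two-sided bounds up to positive constants.

For $z=(x,y)$ and $z_i=(x_i,y_i)$, the cost of the *cheapest cycle through $z$* is
$$L(z;z_1,\dots,z_n)=\min\big\{c(x,y_{i_1})+c(x_{i_1},y_{i_2})+\dots+c(x_{i_k},y)\big\}.$$
The minimum is over $k\ge0$ and distinct $i_1,\dots,i_k\le n$. For $k=0$ the sum is $c(x,y)$.

### 2.2 Assumptions

**Condition $(L)$.**
$$\sum_{n\ge1}\mathbb P\big(L(Z;Z_1,\dots,Z_n)>n\big)<\infty.$$

**Condition $(T)$.** $\mathbb ET_X(X)+\mathbb ET_Y(Y)<\infty$, where
$$T_X(x)=\inf_{s>0}\Big\{s+\frac1{\mathbb P(c(x,Y)\le s)}\Big\},\qquad T_Y(y)=\inf_{s>0}\Big\{s+\frac1{\mathbb P(c(X,y)\le s)}\Big\}.$$
Thus $T_X(x)$ balances the price of a partner for $x$ against the time spent waiting for one.

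**Condition $(C)$.** $\mathcal X=\mathcal Y=\mathbb R$, $c(x,x)=0$, and $c$ has the measure property of [5],
$$\mathcal P:\quad c(x',y')-c(x',y)-c(x,y')+c(x,y)\le0\quad\text{for }x\le x',\ y\le y'.$$
Under $(C)$ the estimator is given by (1), see [6].

**Remark 2.** If only $k=0$ were allowed in $L$, then $(L)$ would be Kolmogorov's condition. So $\mathbb Ec(X,Y)<\infty$ implies $(L)$. Also (2) implies $(T)$, because Markov's inequality gives $T_X(x)\le V(x)+2\mathbb EV(Y)+2$.

## 3 Statement of the results

### 3.1 The strong law and its converse

**Theorem 3.** *If $(L)$ holds then $W_c(F,G)<\infty$ and*
$$\lim_{n\to\infty}W_c(\mathbb F_n,\mathbb G_n)=W_c(F,G)\quad a.s.$$
*If $(L)$ fails then $\limsup_n W_c(\mathbb F_n,\mathbb G_n)=+\infty$ almost surely.*

In particular, an almost surely bounded estimator is automatically consistent.

### 3.2 Conditions on the marginals only

**Theorem 4.** *The following are equivalent.*

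1. *Condition $(T)$ holds.*
2. *The strong law holds for every joint law with marginals $F$ and $G$.*
3. *The strong law holds for $\Pi=F\otimes G$.*

So $(T)$ is the weakest possible replacement for (2) that does not involve $\Pi$.

On the line, for $n\ge2$, let $\langle x\rangle^G_n$ be the point of $[G^{-1}(1/n),G^{-1}(1-1/n)]$ nearest to $x$. Define $\langle y\rangle_n^F$ likewise and set
$$r_n=\mathbb P\big(c(X,\langle X\rangle_n^G)>n\big)+\mathbb P\big(c(\langle Y\rangle_n^F,Y)>n\big).$$

**Theorem 5.** *Assume $(C)$, and let $F$, $G$ be arbitrary.*

1. *The three statements of Theorem 4 are equivalent to $\sum_n r_n<\infty$.*
2. *If $W_c(F,G)<\infty$ and $nr_n\to0$, the weak law holds for every joint law. Conversely, the weak law for $F\otimes G$ implies $nr_n\to0$.*

Conditions of a similar shape govern the stability of sample maxima [1].

**Example 6.** Let $c(x,y)=\rho(|x-y|)$ with $\rho$ convex, strictly increasing and $\rho(0)=0$. Let the samples be independent. Then $r_n$ is the sum of $\mathbb P(X>G^{-1}(1-1/n)+\rho^{-1}(n))$ and three analogous terms. In (a)–(c), $G$ is a translate of $F$.

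(a) *Gaussian laws.* Here $r_n=O(e^{-\sqrt{\log n}}/n)$. The strong law holds for every $\rho$, however fast it grows. Condition (2) already fails for $\rho(r)=\exp(r^3)-1$.

(b) *Laplace laws*, with density $e^{-|x|}/2$. Here $r_n\asymp e^{-\rho^{-1}(n)}/n$. The weak law always holds, and the strong law holds if and only if
$$\int_0^\infty e^{-r}\log^+\rho(r)\,dr<\infty.$$
For $\rho(r)=\exp(e^r)-e$ the estimator converges in probability and is almost surely unbounded.

(c) *Symmetric Weibull laws*, $\mathbb P(|X|>x)=\exp(-x^w)$ with $0<w<1$, and $\rho(r)=\exp(r^\beta)-1$ with $\beta\ge1$. Then $\mathbb Ec(X,Y)=\infty$. Each of the four terms equals $n^{-1}\exp\big(-(w+o(1))(\log n)^{1+1/\beta-1/w}\big)$. So either law holds if and only if $w>\beta/(1+\beta)$.

(d) *Powers.* For $\rho(r)=r^p$ and any $F,G$, the strong law is equivalent to $\mathbb E|X|^p+\mathbb E|Y|^p<\infty$. Indeed, let $Q_n=\max(F^{-1}(1-1/n),G^{-1}(1-1/n))$. Since $nr_n\to0$, we have $Q_{2n}\le Q_n+n^{1/p}$ for large $n$, so $Q_n=O(n^{1/p})$. The same holds for the lower quantiles, and $\sum r_n<\infty$ then gives the moments. The converse is Remark 2.

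### 3.3 Wasserstein distances

For dependent samples the picture differs from Example 6(d). Let $\mathcal X=\mathcal Y$ be a complete separable metric space with distance $\mathsf d$, and let $c=\mathsf d^p$, $p\ge1$. Put
$$D_n(x,y)=\min\sum_{j=0}^k\mathsf d(w_j,w_{j+1})^p,$$
over all chains with $w_0=x$, $w_{k+1}=y$ and $k\ge0$ intermediate points among $X_1,\dots,X_n$. By erasing loops we may assume that no index is used twice. This is the passage time of Howard and Newman [10], also called the sample Fermat distance [9]. Set
$$\tau(x,y)=1+\sum_{n\ge1}\mathbb P\big(D_n(x,y)>n\big).$$
This function depends on $F$ and $p$, but not on $G$ or $\Pi$.

On the line, let $\Lambda_n(x,y)$ be the supremum of $\sum_j|I_j|^p$ over finite families of disjoint open intervals lying between $x$ and $y$, each of $F$-mass at most $1/n$. This is a deterministic quantity.

**Theorem 7.** *For $c=\mathsf d^p$ and any joint law, the strong law holds if and only if $\mathbb E\tau(X,Y)<\infty$. On the line this is equivalent to*
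$$\sum_{n\ge1}\mathbb P\big(\Lambda_n(X,Y)>n\big)<\infty.$$

For $p=1$ we have $D_n=\mathsf d$, and we recover the condition $\mathbb E\,\mathsf d(X,Y)<\infty$. For $p>1$, heavy tails supply intermediate points and lower the moment required.

**Corollary 8.** *Let $c(x,y)=|x-y|^p$ on $\mathbb R^d$, $p>1$. Let $X$ have a density $f(x)\asymp(1+|x|)^{-d-\alpha}$, $\alpha>0$, and let $Y=X+\xi$ with $\xi$ independent of $X$. The strong law holds if and only if $\mathbb E|\xi|^q<\infty$, where $q=p$ if $\alpha\ge p$, and*
$$q=\max\Big(\frac{dp+\alpha(p-1)}{d+p-1},\ \frac{d(p-\alpha)}{d+\alpha}\Big)<p\qquad\text{if }\alpha<p.$$

The Cauchy law on the line with $p=2$ gives $q=3/2$. The exponent is not monotone in $\alpha$, since it tends to $p$ both as $\alpha\to0$ and as $\alpha\to p$.

## 4 Conclusion

Strong consistency is now characterized for every continuous nonnegative cost and every joint law. We leave two questions open. The first is a criterion for the weak law under a given joint law, since Theorem 5 treats only all joint laws at once, and only under $(C)$. The second is the rate of convergence when $(L)$ holds but $\mathbb Ec(X,Y)=\infty$.

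## 5 Proofs

### 5.1 Proof of Theorem 3

Step 1 treats the case where $(L)$ fails. Steps 2 and 3 construct a stopping time under $(L)$, and Step 4 deduces the strong law. The tools will serve three times, so we state them in the following form.

**Definition 9.** An *insertion cost* is a family of measurable functions $\ell(z;z_1,\dots,z_n)\in[0,\infty]$, $n\ge0$, which is symmetric in $z_1,\dots,z_n$ and does not increase when a point is appended. Write $\ell_n(z)=\ell(z;Z_1,\dots,Z_n)$. We call $\ell$ *summable* if $\sum_{n\ge1}\mathbb P(\ell_n(Z)>n)<\infty$.

The function $L$ is an insertion cost, and $(L)$ says that it is summable.

**Step 1: The divergent case**

**Lemma 10.** *If an insertion cost $\ell$ is not summable, then with probability at least $1/2$,*
$$\limsup_n\frac1n\,\ell(Z_{n+1};Z_1,\dots,Z_n)=\infty.$$

**Proof.** Fix an integer $a\ge1$. For $n\ge0$ let $A_n=\{\ell(Z_{n+1};Z_1,\dots,Z_n)>an\}$ and $p_n=\mathbb P(A_n)$. If $am\le n<a(m+1)$ then $\mathbb P(\ell_n(Z)>n)\le p_m$. Hence $s_k=\sum_{n\le k}p_n\to\infty$.

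For $m<n$, the event $A_n$ is contained in
$$\{\ell(Z_{n+1};Z_{m+2},\dots,Z_n)>a(n-m-1)\}.$$
This event is independent of $A_m$ and has probability $p_{n-m-1}$. Therefore $\sum_{m,n\le k}\mathbb P(A_m\cap A_n)\le s_k+2s_k^2$. The Kochen–Stone inequality [12] gives
$$\mathbb P(A_n\text{ infinitely often})\ge\limsup_k\frac{s_k^2}{\sum_{m,n\le k}\mathbb P(A_m\cap A_n)}\ge\frac12.$$
These events decrease as $a$ increases, and we let $a\to\infty$. ∎

An optimal permutation of $\{1,\dots,n+1\}$ has a cycle through $n+1$. Hence $M_{n+1}\ge L(Z_{n+1};Z_1,\dots,Z_n)$. If $(L)$ fails, Lemma 10 gives $\limsup M_n/n=\infty$ with positive probability. This probability is one by the Hewitt–Savage law, which proves the second assertion.

**Step 2: Disjoint pools**

**Lemma 11.** *Let $\ell$ be a summable insertion cost. There is $\eta>0$ such that the following holds for every Borel set $E$ with $\Pi(E)<\eta$. There are a stopping time $N\ge1$ with $\mathbb EN\le2$, and pairwise disjoint random sets $P_i\subset\{i+1,\dots,N\}$, one for each $i\le N$ with $Z_i\in E$, such that*
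$$\ell\big(Z_i;(Z_j)_{j\in P_i}\big)\le|P_i|.$$

**Proof.** Let $t(z)$ be the mean of $\inf\{n\ge1:\ell_n(z)\le n\}$. Then $t(z)\le1+\sum_{n\ge1}\mathbb P(\ell_n(z)>n)$, so $t\in L^1(\Pi)$. Choose $\eta$ such that $\Pi(E)<\eta$ implies $\int_Et\,d\Pi\le1/2$.

We read the observations in order and arrange their indices in generations $(N_{g-1},N_g]$, starting from $N_{-1}=0$ and $N_0=1$. Suppose generation $g$ has been read. Take in increasing order its indices $i$ with $Z_i\in E$. For each of them, read new observations until the nonempty set $P_i$ of their indices first satisfies the required inequality. The union of these pools is generation $g+1$.

Each $N_g$ is a stopping time. Each pool $P_i$ starts after a stopping time at which $Z_i$ is known. The strong Markov property therefore gives
$$\mathbb E\big[N_{g+1}-N_g\mid\mathcal F_{N_g}\big]=\sum_{i\ge1}\mathbf 1_{\{N_{g-1}<i\le N_g\}}\,(t\mathbf 1_E)(Z_i).$$
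The event $\{N_{g-1}<i\le N_g\}$ belongs to $\mathcal F_{i-1}$, so it is independent of $Z_i$. Hence
$$\mathbb E(N_{g+1}-N_g)\le\tfrac12\,\mathbb E(N_g-N_{g-1}).$$
Thus $N=\sup_gN_g$ is a stopping time with $\mathbb EN\le2$. Every $i\le N$ belongs to a generation, so it has received a pool if $Z_i\in E$. ∎

**Step 3: A cheap assignment at time $N$**

Assume $(L)$. Apply Lemma 11 to $\ell=L$ and $E=\{c>K\}$ with $K$ large. We partition $\{1,\dots,N\}$ into cycles by scanning $i=1,\dots,N$.

* If $i$ already belongs to a cycle, skip it.
* Otherwise, if $c(Z_i)\le K$, make $i$ a fixed point.
* Otherwise, take the cheapest cycle through $i$ within $\{i\}\cup P_i$.

When $i$ is reached, the earlier cycles use only indices $j<i$ and elements of their pools $P_j$. None of these lies in $P_i$, so the cycles are disjoint. The resulting permutation shows that
$$M_N\le KN+\sum_i|P_i|\le(K+1)N.$$

**Step 4: Conclusion**

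The next proposition completes the proof of Theorem 3.

**Proposition 12.** *If some stopping time $N\ge1$ satisfies $\mathbb EN<\infty$ and $\mathbb EM_N<\infty$, then the strong law holds.*

For a finite measure $\pi$ on $\mathcal X\times\mathcal Y$, let $w(\pi)$ be the value of $W_c$ at its two marginals. The following lemma is proved in Section 6.1.

**Lemma 13.** *Let $\pi$ be a coupling of $F$ and $G$ with $\int c\,d\pi<\infty$. Let $K_m=A_m\times B_m$ be increasing compact sets with $\pi(K_1)>0$ and $\pi(K_m)\to1$. Then $\limsup_m w(\pi|_{K_m})\le W_c(F,G)$.*

**Proof of Proposition 12.** Write $W=W_c(F,G)$.

1. *Convergence along renewal times.* Iterating $N$ cuts the sequence into i.i.d. blocks $J_k=(S_{k-1},S_k]$, with $S_0=0$ and $S_1=N$. In each block choose the lexicographically first optimal permutation $\sigma$, and set
$$\zeta_k=\sum_{i\in J_k}\delta_{(X_i,Y_{\sigma(i)})},\qquad\pi_k=\frac1{S_k}\sum_{j\le k}\zeta_j,\qquad\pi=\frac{\mathbb E\zeta_1}{\mathbb EN}.$$
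The marginals of $\pi_k$ are $\mathbb F_{S_k}$ and $\mathbb G_{S_k}$. By Wald's identity, those of $\pi$ are $F$ and $G$. Moreover $\int c\,d\pi=\mathbb EM_N/\mathbb EN<\infty$, so $W<\infty$.

   For each $h\in L^1(\pi)$ the classical strong law gives $\int h\,d\pi_k\to\int h\,d\pi$ almost surely. By tightness, choose $K_m$ as in Lemma 13. Since $C(K_m)$ is separable, almost surely $\pi_k|_{K_m}\to\pi|_{K_m}$ weakly for every $m$. Hence
$$\frac{M_{S_k}}{S_k}=w(\pi_k)\le w(\pi_k|_{K_m})+\int_{K_m^c}c\,d\pi_k\ \xrightarrow[k\to\infty]{}\ w(\pi|_{K_m})+\int_{K_m^c}c\,d\pi.$$
Let $m\to\infty$. Lemma 13 and (3) give $M_{S_k}/S_k\to W$ almost surely.

2. *A summable sequence of events.* Fix $C>W$. The variables $M_{S_k}/k\le k^{-1}\sum_{j\le k}M(J_j)$ are uniformly integrable. So $\mathbb EM_{S_k}/k\to W\,\mathbb EN$, and we may fix $k$ with $\mathbb EM_{S_k}<C\,\mathbb ES_k$.

   Merge the blocks $k$ at a time into groups $I_1,I_2,\dots$. The random walk with steps $M(I_j)-C|I_j|$ has negative drift. Therefore the first index $H\ge1$ at which it is nonpositive has finite mean. By Wald's identity $N'=S_{kH}$ is integrable, and by subadditivity $M_{N'}\le CN'$. Consequently
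$$\sum_{n\ge1}\mathbb P\big(M_j>Cj\text{ for all }1\le j\le n\big)\le\sum_{n\ge1}\mathbb P(N'>n)<\infty.\tag{4}$$

3. *All times.* We cover $\{1,\dots,n\}$ by cheap intervals, in the spirit of Steele's proof of Kingman's theorem [19]. The vectors $(Z_n,\dots,Z_1)$ and $(Z_1,\dots,Z_n)$ have the same law. So by (4) and the Borel–Cantelli lemma, there is almost surely a finite $n_0$ such that every $n>n_0$ satisfies
$$M(\{j+1,\dots,n\})\le C(n-j)\quad\text{for some }0\le j<n.$$
For this $j$ we have $M_n-Cn\le M_j-Cj$. By induction $M_n\le Cn+\max_{j\le n_0}M_j$ for all $n$. Hence $\limsup M_n/n\le C$ almost surely. Let $C\downarrow W$ and use (3). ∎

### 5.2 Proof of Theorem 4

Write $\gamma_s(x)=\mathbb P(c(x,Y)\le s)$. Clearly 2 implies 3.

*1 implies 2.* Consider the insertion cost
$$\ell(z;z_1,\dots,z_n)=\min_{j\le n}c(x,y_j)+\min_{j\le n}c(x_j,y),$$
equal to $+\infty$ if $n=0$. For every $s>0$,
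$$\sum_{n\ge1}\mathbb P\Big(\min_{j\le n}c(x,Y_j)>\frac n2\Big)\le2s+\sum_{n\ge1}(1-\gamma_s(x))^n\le2s+\frac1{\gamma_s(x)}.$$
So this sum is at most $2T_X(x)$. The same holds for the second minimum with $T_Y$. Thus $\ell$ is summable under $(T)$, whatever $\Pi$.

Apply Lemma 11 with $E=(A\times B)^c$, where $A$ and $B$ are large compact sets. Scan in increasing order the indices $i\le N$ with $Z_i\in E$. If $X_i$ is still unmatched, match it with its cheapest partner among the $Y_j$, $j\in P_i$. If $Y_i$ is still unmatched, match it with its cheapest partner among the $X_j$, $j\in P_i$. As in Step 3, no point indexed by $P_i$ has been used before. These matches cost at most $\sum|P_i|\le N$.

The remaining $X$'s lie in $A$, the remaining $Y$'s lie in $B$, and they are equal in number. Match them arbitrarily. This gives $M_N\le(1+\max_{A\times B}c)N$, and Proposition 12 applies.

*3 implies 1.* By Theorem 3, $(L)$ holds for $F\otimes G$. The first term of a cycle through $Z$ is $c(X,Y)$ or some $c(X,Y_j)$. By independence,
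$$\mathbb P\big(L(Z;Z_1,\dots,Z_n)>n\big)\ge\mathbb E\big(1-\gamma_n(X)\big)^{n+1}.$$
If $T_X(x)>3n$ then $\gamma_n(x)<1/(2n)$, so $(1-\gamma_n(x))^{n+1}\ge(1-\frac1{2n})^{2n}\ge\frac14$. Hence $\sum_n\mathbb P(T_X(X)>3n)<\infty$, that is, $\mathbb ET_X(X)<\infty$. The last term of the cycle gives $\mathbb ET_Y(Y)<\infty$ in the same way. ∎

### 5.3 Proof of Theorem 5

**Step 1: Reduction to a one-sided cost**

Write $c=c^++c^-$ with $c^+=c\mathbf 1_{\{x>y\}}$ and $c^-=c\mathbf 1_{\{x<y\}}$. Both parts are continuous. Any rectangle splits into rectangles lying on one side of the diagonal and at most one square $[a,b]^2$. On that square the increment of $c^+$ in $\mathcal P$ is $-c(b,a)\le0$. So $c^+$ satisfies $(C)$.

We use the representation of Cambanis, Simons and Stout [6]. The increments of $-c^+$ define a Radon measure $m$. It is carried by $\{(s,t):t\le s\}$ and charges no horizontal or vertical line. Evaluating it on $[y,x]^2$ gives
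$$c^+(x,y)=m\{(s,t):s\le x,\ t\ge y\}.\tag{5}$$
Thus $\mathbb Ec^+(X,Y)=\int\mathbb P(X>s,Y\le t)\,dm$. The integrand is at least $(G(t)-F(s))^+$, with equality for the quantile coupling. So for any two laws
$$W_{c^+}(F,G)=\int(G(t)-F(s))^+\,dm(s,t).\tag{6}$$

The cost $c^-$ has the same form once the samples are exchanged. The quantile coupling is optimal for both parts, so $W_c=W_{c^+}+W_{c^-}$. By (3), either law of large numbers holds for $c$ if and only if it holds for both parts. The sequence $r_n$ is also the sum of the sequences attached to $c^+$ and $c^-$.

We may therefore assume $c=c^+$. By (5), $c$ is nondecreasing in $x$ and nonincreasing in $y$, and
$$r_n=\mathbb P(c(X,b_n)>n)+\mathbb P(c(a_n,Y)>n),\qquad b_n=G^{-1}(1-1/n),\quad a_n=F^{-1}(1/n).$$
The reflection $(x,y)\mapsto(-y,-x)$ exchanges the roles of the two terms, so we treat the first. The only property of $b_n$ that we use is
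$$\mathbb P(Y>b_n)\le1/n\le\mathbb P(Y\ge b_n),\tag{7}$$
and $a_n$ has the reflected property.

**Step 2: The strong law**

If $c(x,b_n)\le n$, then $\gamma_n(x)\ge1/n$ by (7), so $T_X(x)\le2n$. If $c(x,b_n)>n$, then $\gamma_s(x)\le1/n$ for all $s\le n$, so $T_X(x)\ge n$. Hence
$$\mathbb P(T_X(X)>2n)\le\mathbb P(c(X,b_n)>n)\le\mathbb P(T_X(X)\ge n).$$
Summing over $n$ proves the first assertion.

**Step 3: Necessity in the weak law**

Let the samples be independent and $W_c(F,G)<\infty$. Suppose that $\mathbb P(c(X,b_n)>n)\ge\delta/n$ for some $\delta>0$ and infinitely many $n$. For these $n$ put $k=\lfloor n/C\rfloor$, where $C=W_c(F,G)+1$.

Consider the event that $\max_{j\le k}Y_j\le b_n$ and $\max_{i\le k}c(X_i,b_n)>n$. On it $M_k>n\ge Ck$. Its probability is at least
$$(1-1/n)^k\big(1-(1-\delta/n)^k\big)\longrightarrow e^{-1/C}(1-e^{-\delta/C})>0.$$
So the weak law fails.

**Step 4: Sufficiency in the weak law**

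Assume $W_c(F,G)<\infty$ and $nr_n\to0$. Put $u=1-F(s)$ and $v=1-G(t)$, and let $u_n,v_n$ be their empirical versions. By (6),
$$W_c(\mathbb F_n,\mathbb G_n)\le W_c(F,G)+\int\Delta_n\,dm,\qquad\Delta_n=\big(|u_n-u|+|v_n-v|\big)\mathbf 1_{\{u_n>v_n\}}.$$
In view of (3), it suffices to show that $\int\Delta_n\,dm\to0$ in probability. By reflection we may integrate over $Q=\{u+v\le1\}$ only.

1. We claim that for each $K\ge1$ the function
$$\omega_K(a)=a\,m\big(Q\cap\{u\ge a,\ v\le Ka\}\big),\qquad 0<a<1,$$
is finite and tends to $0$ as $a\to0$.

   On this set $F(s)\le1-a$ and $G(t)\ge a$. So it lies in a quadrant of the form (5), which gives finiteness.

   Now fix $0<\varepsilon<1/K$. Put $k=\lfloor\varepsilon/a\rfloor$ and $s_a=\sup\{s:1-F(s)\ge a\}$, so that $\mathbb P(X\ge s_a)\ge a$. For small $a$ we have $\mathbb P(c(X,b_k)>k)<a$, because $kr_k\to0$. By monotonicity $c(s_a,b_k)\le k$. Next, $u\ge a$ implies $s\le s_a$, and $v\le Ka<1/k$ implies $t\ge b_k$ by (7). Thus (5) gives $\omega_K(a)\le ak\le\varepsilon$, which proves the claim.

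2. Let $K\ge4$. By the quantile transform, $u_n$ and $v_n$ are uniform empirical distribution functions evaluated at $u$ and $v$. Daniels' inequality [7] states that $u_n\le Ku$ for all $s$, outside an event of probability at most $1/K$. Chebyshev's inequality at the levels $2^jK/n$, $j\ge0$, and monotonicity show that $v_n\ge v/4$ whenever $v\ge K/n$, outside an event of probability at most $\sum_j4/(2^jK)=8/K$. Let $\Omega_n$ be the event that both bounds hold.

   On $\Omega_n$, suppose that $u_n>v_n$. Then $u_n\ge1/n$, so $u\ge1/(Kn)$. Also $v\le K^2u$, since either $v<K/n$ or $v\le4v_n<4Ku$.

3. Where $v\le K^2u$ we have, whatever the joint law,
$$\mathbb E|u_n-u|+\mathbb E|v_n-v|\le(1+K)\sqrt{u/n}.$$
Splitting according to $2^{-j}<u\le2^{1-j}$, $j\ge1$, we obtain
$$\mathbb E\Big[\mathbf 1_{\Omega_n}\int_Q\Delta_n\,dm\Big]\le\sqrt2\,(1+K)\sum_{2\le2^j\le2Kn}\sqrt{\frac{2^j}n}\ \omega_{2K^2}(2^{-j}).$$
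The weights $\sqrt{2^j/n}$ have a bounded sum, and each tends to $0$ as $n\to\infty$. By the claim, the right side tends to $0$. Since $\mathbb P(\Omega_n^c)\le9/K$ and $K$ is arbitrary, the weak law follows. ∎

### 5.4 Proof of Theorem 7

The chain cost defining $D_n$ is an insertion cost, and it is summable exactly when $\mathbb E\tau(X,Y)<\infty$.

**Step 1: Necessity**

Let $\sigma$ and $\sigma'$ be optimal permutations for $M_n$ and $M_{n+1}$, and extend $\sigma$ by $\sigma(n+1)=n+1$. Let $i_0=n+1,i_1,\dots,i_k$ be the cycle of $\sigma^{-1}\sigma'$ through $n+1$. Then $\sigma'(i_j)=\sigma(i_{j+1})$ for $j<k$, and $\sigma'(i_k)=n+1$. For $j<k$,
$$\mathsf d(X_{i_j},X_{i_{j+1}})^p\le2^{p-1}\big(c(X_{i_j},Y_{\sigma'(i_j)})+c(X_{i_{j+1}},Y_{\sigma(i_{j+1})})\big).$$
The chain $X_{i_0},\dots,X_{i_k},Y_{n+1}$ therefore shows that
$$D_n(X_{n+1},Y_{n+1})\le2^{p-1}(M_n+M_{n+1}).$$
Under the strong law the right side is almost surely $O(n)$. Lemma 10 then gives $\mathbb E\tau(X,Y)<\infty$.

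**Step 2: Sufficiency**

Apply Lemma 11 to the chain cost, with $E=\{c>K\}$ and $K$ large. For every $i\le N$ join $X_i$ to $Y_i$, directly if $Z_i\notin E$ and by the cheapest chain through $(X_j)_{j\in P_i}$ otherwise. The total cost is at most $(K+1)N$. Each index is intermediate at most once, since the pools are disjoint.

Let $\mu=\sum_{i\le N}\delta_{X_i}$ and $\nu=\sum_{i\le N}\delta_{Y_i}$. Put a unit mass on each step of each chain, and on $(X_j,X_j)$ for each $j\le N$ that is never intermediate. This is a coupling of $2\mu$ and $\mu+\nu$, so $W_c(2\mu,\mu+\nu)\le(K+1)N$.

The extra copy of $\mu$ is removed by a known device, see [11, Corollary 2.2]. We have $W_c(2\mu,2\nu)=2M_N$ and $W_c(\mu+\nu,2\nu)\le M_N$. The triangle inequality gives
$$(2M_N)^{1/p}\le((K+1)N)^{1/p}+M_N^{1/p}.$$
Hence $M_N\le(2^{1/p}-1)^{-p}(K+1)N$, and Proposition 12 applies.

**Step 3: The real line**

We first record a bound valid in any metric space. For an integer $m\ge1$,
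$$\mathbb ED_m(x,y)\le Cm\quad\Longrightarrow\quad\tau(x,y)\le(2C+3)m.\tag{8}$$
Indeed $\mathbb P(D_m>2Cm)\le1/2$. Using independent groups of $m$ observations, $\mathbb P(D_n>2Cm)\le2^{-\lfloor n/m\rfloor}$. So $\tau\le1+2Cm+2m$.

Now let $x<y$ be real, the case $x>y$ being symmetric. Since $\Lambda_n$ is nonincreasing in $n$,
$$m=\min\{n\ge1:\Lambda_n(x,y)\le n\}=1+\sum_{n\ge1}\mathbf 1_{\{\Lambda_n(x,y)>n\}}.$$
It suffices to prove $\tau(x,y)\asymp m$ with constants depending only on $p$.

*Lower bound.* If $4n<m$, there are disjoint open intervals $I_j\subset(x,y)$, each of mass at most $1/(4n)$, with $S=\sum|I_j|^p>4n$. An interval containing none of $X_1,\dots,X_n$ must be crossed by a single step of any chain. As $r\mapsto r^p$ is superadditive, $D_n$ is at least the sum of $|I_j|^p$ over these empty intervals. The sum over the other intervals has mean at most $S/4$. By Markov's inequality $\mathbb P(D_n>S/2)\ge1/2$, so $\mathbb P(D_n>n)\ge1/2$. Summing over such $n$ gives $\tau\ge m/8$.

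*Upper bound.* Let $t_0=x$ and $t_n=y$. For $0<k<n$ let $t_k$ be the projection of $F^{-1}(k/n)$ on $[x,y]$. The intervals $(t_{k-1},t_k)$ have mass at most $1/n$. So their lengths $e_k$ satisfy $\sum e_k^p\le\Lambda_n$.

Write $X_i=F^{-1}(U_i)$ with uniform $U_i$. Call the cell $k$ occupied if some $U_i$, $i\le n$, lies in $((k-1)/n,k/n]$. The projection of that $X_i$ on $[x,y]$ then lies in $[t_{k-1},t_k]$, and it equals $X_i$, $x$ or $y$. Add cells $0$ and $n+1$, of length zero, occupied by $x$ and $y$.

Choosing one point in each occupied cell gives a chain. The step between consecutive occupied cells $j<k$ has length at most $e_j+\dots+e_k$. The cells strictly between $j$ and $k$ are all empty with probability at most $e^{-(k-j-1)}$. Hence
$$\mathbb ED_n\le\sum_{j<k}e^{-(k-j-1)}(k-j+1)^{p-1}\sum_{i=j}^ke_i^p\le C_p\Lambda_n,\qquad C_p=\sum_{h\ge1}e^{1-h}(h+1)^p.$$
Take $n=m$ and apply (8). ∎

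### 5.5 Proof of Corollary 8

Put
$$a=\frac d{d+p-1},\qquad\kappa=\frac{(d+\alpha)(p-1)}{d+p-1}.$$
The following estimate is proved in Section 6.2.

**Lemma 14.** *Let $r=|x-y|$ and $R=1+\max(|x|,|y|)$. Then $\tau(x,y)\asymp1+\min(r^p,r^aR^\kappa)$, uniformly in $x,y$.*

For $y=x+\xi$ we have $r=|\xi|$ and $R\asymp1+r+|x|$. The function $\tau$ is bounded for $r\le1$. For $r\ge1$ set $R_*=r^{(d+p)/(d+\alpha)}$, so that $r^aR_*^\kappa=r^p$. Then
$$\mathbb E[\tau(X,Y)\mid\xi]\asymp h(r),\qquad h(r)=r^a\,\mathbb E\min(R_*,r+|X|)^\kappa.$$
By Theorem 7 it remains to show that $h(r)\asymp r^q$.

If $\alpha\ge p$ then $R_*\le r$ and $h(r)=r^p$. If $\alpha<p$ then $R_*\ge r$ and
$$h(r)\asymp r^{a+\kappa}+r^a\,\mathbb E\min(R_*,|X|)^\kappa.$$
Let $q_1,q_2$ be the two entries of the maximum defining $q$. A direct computation gives $a+\kappa=q_1$ and $r^aR_*^{\kappa-\alpha}=r^{q_2}$. Recall that $\mathbb P(|X|>s)\asymp s^{-\alpha}$ for $s\ge1$.

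If $\kappa>\alpha$, the last expectation is of order $R_*^{\kappa-\alpha}$, so $h(r)\asymp r^{q_1}+r^{q_2}$. If $\kappa\le\alpha$, it is $O(1+\log r)$, so $h(r)\asymp r^{q_1}$, and in this case $q_2\le a<q_1$. In both cases $h(r)\asymp r^q$. ∎

## 6 Appendix

### 6.1 Proof of Lemma 13

We show that the dual potentials on $K_m$ are tight, and then truncate them. The truncation is borrowed from [16] and [3, Lemma 1.1].

Let $I=\int c\,d\pi$. By duality there are continuous functions $\varphi_m$ on $A_m$ and $\psi_m$ on $B_m$ such that
$$g_m=c-\varphi_m\oplus\psi_m\ge0\ \text{ on }K_m,\qquad w(\pi|_{K_m})=\int_{K_m}\varphi_m\oplus\psi_m\,d\pi.$$
As $w\ge0$, we have $\int_{K_m}g_m\,d\pi\le I$.

Adding opposite constants to the potentials, we may assume $\max_{A_1}\varphi_m=\max_{B_1}\psi_m=\beta_m$. Then
$$2\beta_m\pi(K_1)\ge\int_{K_1}(c-g_m)\,d\pi\ge-I.$$
Evaluate the constraint $\varphi_m\oplus\psi_m\le c$ at the two maximizers. This shows that on $K_m$ both $\varphi_m(x)$ and $\psi_m(y)$ are at most
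$$H(x,y)=\frac I{2\pi(K_1)}+\max_{B_1}c(x,\cdot)+\max_{A_1}c(\cdot,y),$$
a finite function that does not depend on $m$. Their sum is at least $-g_m$, so both have modulus at most $H+g_m$. For $R>0$, the set $E_{m,R}=K_m\cap\{H+g_m>R\}$ satisfies
$$\sup_m\pi(E_{m,R})\le\pi(H>R/2)+2I/R\xrightarrow[R\to\infty]{}0.\tag{9}$$

Let $\bar\varphi$ be the projection of $\varphi_m$ on $[-R,R]$, extended by $-R$ outside $A_m$. Define $\bar\psi$ likewise, and put $h=\bar\varphi\oplus\bar\psi$. The projection is odd, nondecreasing and 1-Lipschitz. So on $K_m$ the value of $h$ lies between $0$ and $\varphi_m\oplus\psi_m$. Outside $K_m$ we have $-2R\le h\le0$.

Thus $h\le c$ everywhere. Since $\int h\,d\pi$ depends only on the marginals, $\int h\,d\pi\le W_c(F,G)$. Moreover $\varphi_m\oplus\psi_m-h$ vanishes on $K_m\setminus E_{m,R}$ and is at most $c$ on $E_{m,R}$. Therefore
$$w(\pi|_{K_m})\le W_c(F,G)+2R\,\pi(K_m^c)+\int_{E_{m,R}}c\,d\pi.$$
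Let $m\to\infty$ and then $R\to\infty$. The last term vanishes by (9), because $c\in L^1(\pi)$. ∎

### 6.2 Proof of Lemma 14

The arguments are the usual ones in Euclidean first-passage percolation [10]. We give them because we need uniformity in $x,y$. Assume $r>0$ and note that $r\le2R$. For real $t>0$ put
$$\lambda=R^{-d-\alpha},\qquad\delta_t=(t\lambda)^{-1/d},\qquad g(t)=r\min(r,\delta_t)^{p-1}.$$
We prove that there are constants $C_1$ and $c_1\in(0,1]$, independent of $x,y,n$, such that
$$\mathbb ED_n(x,y)\le C_1g(n),\qquad\mathbb P\big(D_n(x,y)\ge c_1g(n)\big)\ge\tfrac12.\tag{10}$$

1. *Upper bound.* If $\delta_n\ge r$, use the direct step. Otherwise divide the segment $[x,y]$ into $k=\lceil r/\delta_n\rceil$ equal parts. Replace each interior division point by the nearest point of $\{x,X_1,\dots,X_n\}$. It moves by a distance $e_j\le r$.

   On the ball $B(x,2r)$ the density is at least a constant times $\lambda$. So $\mathbb P(e_j>s)\le\exp(-c_0(s/\delta_n)^d)$ for a constant $c_0>0$, and $\mathbb Ee_j^p\le C\delta_n^p$. With $e_0=e_k=0$, the $j$-th step has length at most $\delta_n+e_{j-1}+e_j$. After erasing loops, the expected cost is at most $C'k\delta_n^p\le2C'g(n)$.

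2. *Lower bound.* By symmetry of $D_n$ we may assume $R=1+|x|$. Then $f\le C\lambda$ on $B=B(x,r/4)$. Consider the paths that start at $x$, visit $k\ge1$ distinct sample points in $B$, and have total length at most $\varepsilon k\delta_n$. Their expected number is at most
$$(Cn\lambda)^k\,e^k\Big(\int_{\mathbb R^d}e^{-|w|/(\varepsilon\delta_n)}\,dw\Big)^k=(C'\varepsilon^d)^k\le3^{-k},$$
for a small fixed $\varepsilon$. So with probability at least $1/2$ there is no such path for any $k$.

   On this event, follow a chain from $x$ to $y$ up to and including its first step out of $B$. Suppose this part has $k+1$ steps and length $s$. Then $s\ge r/4$ and $s\ge\varepsilon k\delta_n$, so $s/(k+1)\ge\min(r/4,\varepsilon\delta_n/2)$. By convexity its cost is at least $s\,(s/(k+1))^{p-1}\ge c_1g(n)$. This proves (10).

3. *Conclusion.* The function $g$ is nonincreasing, and the solution of $g(\theta)=\theta$ is $\theta=\min(r^p,r^aR^\kappa)$. For $m=\lceil\theta\rceil$ we have $g(m)\le m$. So (10) and (8) give $\tau\le(2C_1+3)(1+\theta)$. For $n<c_1\theta$ we have $c_1g(n)\ge c_1\theta>n$, hence $\mathbb P(D_n>n)\ge1/2$. Therefore $\tau\ge(1+c_1\theta)/2$. ∎
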